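# Optimal shortfall hedges exist in all arbitrage-free discrete time markets exactly for positive piecewise concave distortions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize the shortfall risk of a claim in a frictionless discrete time market with finite horizon, when probabilities are distorted by a non-decreasing left-continuous function $g$. Suppose that $g$ is positive on $(0,1]$ and piecewise concave with finitely many pieces. We prove that an optimal non-randomized strategy then exists in every arbitrage-free market, for every claim and every non-negative, non-decreasing, left-continuous, unbounded loss function. No other distortion has this property. For each of the remaining ones, existence fails in a bounded market with two periods and one risky asset, for a convex piecewise linear loss function which may depend on $g$. This includes the weighting functions of Tversky–Kahneman and Prelec. We also show that an arbitrarily small distortion can destroy existence for the entropic risk measure, even when price increments have continuous conditional laws.

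**Keywords:** Shortfall risk, probability distortion, risk minimization, existence of optimal strategies, purification, Lyapunov's convexity theorem.

## 1 Introduction

When a claim cannot be replicated and superhedging it is too expensive, its holder keeps some risk and needs a criterion to compare partial hedges. Föllmer and Leukert [7] used the expected loss. Föllmer and Schied [8] turned it into a capital requirement, the shortfall risk. Frikha [9, Theorem 2.5] proved that, in discrete time, some self-financing strategy minimizes this risk. He assumes absence of arbitrage, a convex loss function, an integrability condition, and continuous conditional laws for the price increments. His proof is by dynamic programming.

Convexity and continuity of the conditional laws are now known to be unnecessary: see Rásonyi [15, Theorem 1.1] for continuous non-convex criteria, and Pennanen, Perkkiö and Rásonyi [13] for general non-convex dynamic programming. These results still need the criterion to be an expectation. This excludes rank-dependent criteria, in which probabilities pass through a distortion $g$. Examples are mixtures of Value-at-Risk and Conditional Value-at-Risk, prospect theory [19], and the generalized shortfall risk measures of Mao and Cai [12]. Such criteria are in general neither convex nor time-consistent. Šmíd [18] discusses dynamic programming for some of them.

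The closest existence theorems for distorted criteria are those of Carassus and Rásonyi [3], Rásonyi and Rodríguez-Villarreal [16], and Rásonyi [15, Theorem 1.6]. They allow general continuous distortions but restrict the market. The filtration must be generated by independent innovations and must supply auxiliary independent randomness. Rásonyi [15, Section 5] shows that without such assumptions the set of laws of attainable wealths need not be closed. That example does not decide whether an optimal strategy exists.

In this paper we determine the distortions for which absence of arbitrage alone guarantees existence. There are two results.

Firstly, existence holds on every filtered probability space if $g$ is positive on $(0,1]$ and piecewise concave with finitely many pieces (Theorem 2.5). The loss function need only be non-negative, non-decreasing, left-continuous and unbounded. The distortion may have jumps and convex kinks, and finitely many constraints of the same type may be added. The existence theorem of [9] is the case $g(p)=p$.

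Secondly, the condition on $g$ is necessary for existence to hold for all markets and all such loss functions (Theorem 2.6). In particular, [15, Theorem 1.6] becomes false if its assumption on the market structure is deleted.

Several tools are borrowed. The tightness argument follows [15, Lemma 4.2]. Removing randomization by Lyapunov's theorem goes back to Dvoretzky, Wald and Wolfowitz [5], and is developed for atomless Markov decision processes in [6, 4]. Proposition 2.4 is a multiperiod relative of Fatou's lemma in several dimensions [1]. Our counterexamples share with [15, Section 5] the idea of testing a strategy against a complete family of functions. The new steps are the reduction of a piecewise concave criterion to finitely many expectations, and the construction that turns any other positive distortion into infinitely many incompatible optimality conditions.

Section 2 formulates the problem and states the theorems. Section 3 gives examples. The two theorems are proved in the Appendix.

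## 2 Theoretical aspects of hedging under distorted probabilities

### 2.1 Problem formulation

Let $(\Omega,\mathcal F,(\mathcal F_t)_{0\le t\le N},\mathbb P)$ be a filtered probability space. Without loss of generality the $\sigma$-fields are complete. We do not require $\mathcal F_0$ to be trivial. The discounted price process $S$ is adapted and $\mathbb R^d$-valued. Let $\mathcal A$ be the set of predictable $\mathbb R^d$-valued processes. For $\theta\in\mathcal A$ and a real random variable $H$, the claim, put
$$V_t^\theta=\sum_{s=1}^t\theta_s\cdot\Delta S_s,\qquad L^\theta=V_N^\theta-H .$$
The sign convention is that of [9]. Absence of arbitrage means
$$\text{(NA)}\qquad V_N^\theta\ge0\ \text{a.s.}\ \Longrightarrow\ V_N^\theta=0\ \text{a.s.}$$

A *loss function* is a non-decreasing left-continuous map $l:\mathbb R\to[0,\infty)$. A *distortion* is a non-decreasing left-continuous map $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. Define
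$$J(Y)=J_{l,g}(Y)=\int_0^\infty g\big(\mathbb P(l(Y)>z)\big)\,dz\in[0,\infty].$$
We also write $J(\mu)$ when $Y$ has law $\mu$. Given $\lambda\in\mathbb R$, the shortfall risk is
$$\rho(X)=\inf\{\xi\in\mathbb R: J(-X-\xi)\le\lambda\},\qquad\inf\emptyset=+\infty .$$
For $g(p)=p$ and $\lambda=l(x_0)$ this is the risk measure of [9]. We study the problem
$$\inf_{\theta\in\mathcal A}\rho(H-V_N^\theta)=\inf_{\theta\in\mathcal A}\inf\{\xi: J(L^\theta-\xi)\le\lambda\}.\tag{1}$$

We call $g$ *positive* if $g(p)>0$ for all $p>0$. We call it *piecewise concave* if there are $0=a_0<\dots<a_m=1$ such that $g$ is concave on each $[a_i,a_{i+1}]$. Jumps immediately to the right of the $a_i$ are allowed.

**Lemma 2.1.** *If $Y_n\to Y$ in law, then $J(Y)\le\liminf_n J(Y_n)$. If $l$ is unbounded, $g$ is positive and $\sup_nJ(Y_n)<\infty$, then $(Y_n^+)$ is bounded in probability.*

*Proof.* The set $\{l>z\}$ is open, so $\liminf_n\mathbb P(l(Y_n)>z)\ge\mathbb P(l(Y)>z)$. Since $g$ is non-decreasing and left-continuous, Fatou's lemma gives the first claim. The second follows from $J(Y_n)\ge l(M)\,g(\mathbb P(Y_n\ge M))$ by letting $M\to\infty$. ∎

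### 2.2 Reduction to finitely many expectations

The next result is the only place where piecewise concavity is used.

**Proposition 2.2.** *Let $l$ be a loss function, $g$ a piecewise concave distortion, and $\mu$ a law with $J(\mu)<\infty$. There are finitely many non-negative $\mu$-integrable Borel functions $f_j$ such that every law $\nu$ with $\int f_j\,d\nu=\int f_j\,d\mu$ for all $j$ satisfies $J(\nu)\le J(\mu)$.*

*Proof.* Replacing the laws by their images under $l$, we may assume that they are carried by $[0,\infty)$ and that $J(\nu)=\int_0^\infty g(\nu((z,\infty)))\,dz$. Put $G(z)=\mu((z,\infty))$ and $q_i=\inf\{z\ge0:G(z)\le a_i\}$. Then $0=q_m\le\dots\le q_0\le\infty$, and
$$a_i<G(z)\le a_{i+1}\qquad\text{for }q_{i+1}\le z<q_i .$$
If this range of $z$ is non-empty, then also $\mu([q_i,\infty))\ge a_i$.

Let $s(z)$ be the left derivative of $g$ at $G(z)$. For $z$ in the above range, concavity gives
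$$0\le s(z)\le\frac{g(G(z))-g(a_i)}{G(z)-a_i},\qquad g(p)\le g(G(z))+s(z)(p-G(z))\quad\text{for }p\in[a_i,a_{i+1}].\tag{2}$$
Define
$$f(y)=\sum_{i=0}^{m-1}\int_{q_{i+1}}^{q_i}s(z)\,\mathbf 1_{\{z<y<q_i\}}\,dz .$$
The first bound in (2) shows that $f$ is finite. Since $\mu((z,q_i))\le G(z)-a_i$, it also gives $\int f\,d\mu\le J(\mu)$. Our family consists of $f$ and the indicators of $(q_i,\infty)$ and $[q_i,\infty)$ for all finite $q_i$.

Let $\nu$ have the same integrals as $\mu$, and put $F(z)=\nu((z,\infty))$. For $z\ge q_0$ we have $F(z)=0$. For $q_{i+1}\le z<q_i$,
$$a_i\le\nu([q_i,\infty))\le F(z)\le\nu((q_{i+1},\infty))\le a_{i+1},\qquad F(z)-G(z)=\nu((z,q_i))-\mu((z,q_i)).$$
Take $p=F(z)$ in (2) and integrate over $z$. By Tonelli's theorem,
$$J(\nu)\le J(\mu)+\int f\,d\nu-\int f\,d\mu=J(\mu).\qquad∎$$

### 2.3 Minimizing distorted loss: a purification approach

Let $D_t$ be the affine hull of the support of the conditional law of $\Delta S_t$ given $\mathcal F_{t-1}$. We use the following facts from [17, Propositions 3.3 and 4.6]; see also [15, Remark 2.1 and Proposition 3.1]. Under (NA), $D_t$ is a.s. a linear space. Projecting each $\theta_t$ orthogonally onto $D_t$ preserves predictability and does not change $V^\theta$. Moreover, there are $\mathcal F_{t-1}$-measurable $\beta_t,\pi_t>0$ such that
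$$\mathbb P(\vartheta\cdot\Delta S_t\ge\beta_t|\vartheta|\mid\mathcal F_{t-1})\ge\pi_t\tag{3}$$
for every $\mathcal F_{t-1}$-measurable $\vartheta$ with $\vartheta\in D_t$ a.s.

**Lemma 2.3.** *Assume (NA). Let $\theta^n\in\mathcal A$ satisfy $\theta^n_t\in D_t$ for all $t$. If $((V_N^{\theta^n})^+)_n$ is bounded in probability, so is $(\theta^n)_n$.*

*Proof.* Write $V^n=V^{\theta^n}$. Suppose that $A\in\mathcal F_{t-1}$ and $B\supset A\cap\{\theta^n_t\cdot\Delta S_t\ge\beta_t|\theta_t^n|\}$. Then (3) gives, for every $\varepsilon>0$,
$$\mathbb P(A)\le\mathbb P(\pi_t<\varepsilon)+\mathbb P(B)/\varepsilon .$$
Take $A=\{V^n_{t-1}>M\}$ and $B=\{V^n_t>M\}$. Backward induction shows that $((V_t^n)^+)_n$ is bounded in probability for every $t$.

Now argue forward in time. If $(V^n_{t-1})_n$ is bounded in probability, so is $((\theta^n_t\cdot\Delta S_t)^+)_n$. Taking $A=\{\beta_t|\theta_t^n|>M\}$ and $B=\{\theta_t^n\cdot\Delta S_t>M\}$, we find that $(\theta^n_t)_n$, and hence $(V^n_t)_n$, is bounded in probability. ∎

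A limit of laws of $L^{\theta^n}$ need not be the law of any $L^\theta$. However, finitely many of its integrals can always be reproduced exactly.

**Proposition 2.4.** *Let $(\theta^n)\subset\mathcal A$ be bounded in probability. Along a subsequence, $L^{\theta^n}$ converges in law to some $\mu$ with the following property. For every $\mu$-integrable Borel map $f:\mathbb R\to\mathbb R^k$ there is $\theta\in\mathcal A$ such that $f(L^\theta)$ is integrable and $\mathbb E f(L^\theta)=\int f\,d\mu$.*

*Proof.* **Step 1: atoms.** Let $A_t$ be the union of the countably many $\mathbb P$-atoms of $\mathcal F_t$. On $B_t=\Omega\setminus A_t$, the $\sigma$-field $\mathcal F_t$ is atomless. Since $B_{t-1}$ can be partitioned into $\mathcal F_{t-1}$-sets of arbitrarily small probability, it contains no atom of $\mathcal F_t$. After a modification on null sets we thus have $B_{t-1}\subset B_t$. Put $B_{-1}=\emptyset$.

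On each atom of $\mathcal F_{t-1}$, the $\theta_t^n$ form a bounded sequence of constants. Along a diagonal subsequence, $\theta_t^n$ therefore converges a.s. on $A_{t-1}$ to some $\eta_t$, for every $t$. Let
$$\mathcal A_\eta=\{\theta\in\mathcal A:\ \theta_t=\eta_t\text{ a.s. on }A_{t-1},\ 1\le t\le N\}.$$

**Step 2: a randomized limit.** A tight sequence of random vectors has a stably convergent subsequence [10, Chapter 3]. That is, along a further subsequence there is a probability kernel $K$ from $(\Omega,\mathcal F)$ to $\mathbb R^{dN}$ such that
$$\mathbb E[Z\,h(\theta^n)]\to\mathbb E\Big[Z\int h(y)K(\cdot,dy)\Big]\tag{4}$$
for all $Z\in L^1$ and all bounded continuous $h$. Testing with characteristic functions shows that $(\theta^n,S,H)$ converges in law to $(y,S,H)$ under $\mathbb P(d\omega)K(\omega,dy)$. Hence $L^{\theta^n}$ converges in law to the law $\mu$ of $\sum_ty_t\cdot\Delta S_t-H$ under this measure.

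If $h$ depends only on $y_1,\dots,y_t$, the left side of (4) is unchanged when $Z$ is replaced by $\mathbb E[Z\mid\mathcal F_{t-1}]$. So the marginal $K^t$ of $K$ on these coordinates is $\mathcal F_{t-1}$-measurable. By Step 1, the marginal of $y_t$ is a.s. the point mass at $\eta_t$ on $A_{t-1}$.

**Step 3: a mixture of strategies.** This step follows Aumann's form of Kuhn's theorem [2]. On $\mathcal F_{t-1}\otimes\mathcal B(\mathbb R^{dt})$, disintegrate $\mathbb P\otimes K^t$ with respect to $(\omega,y_1,\dots,y_{t-1})$. This gives a kernel $k_t(\omega,y_1,\dots,y_{t-1};dy_t)$. Both $K^t$ and $K^{t-1}\otimes k_t$ are $\mathcal F_{t-1}$-measurable, and they have the same integrals over $\mathcal F_{t-1}$-sets, so they agree a.s. Thus $K=k_1\otimes\dots\otimes k_N$ a.s.

By [11, Lemma 3.22], $k_t(\omega,y_1,\dots,y_{t-1};\cdot)$ is the image of Lebesgue measure on $[0,1]$ under a map $\psi_t(\omega,y_1,\dots,y_{t-1},\cdot)$, where $\psi_t$ is $\mathcal F_{t-1}\otimes\text{Borel}$-measurable. For $u\in[0,1]^N$ define recursively
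$$\theta^u_t=\psi_t(\cdot,\theta_1^u,\dots,\theta^u_{t-1},u_t).$$
Each $\theta^u$ belongs to $\mathcal A$, and for a.e. $\omega$ the map $u\mapsto\theta^u(\omega)$ has law $K(\omega,\cdot)$. By Fubini's theorem, for a.e. $u$ we have $\theta^u\in\mathcal A_\eta$ and $f(L^{\theta^u})\in L^1$. Moreover,
$$\int f\,d\mu=\int_{[0,1]^N}\mathbb E f(L^{\theta^u})\,du .\tag{5}$$

**Step 4: convexity.** We claim that
$$C=\{\mathbb Ef(L^\theta):\theta\in\mathcal A_\eta,\ f(L^\theta)\in L^1\}$$
is convex. Take two such strategies $\theta,\theta'$ and $\alpha\in(0,1)$, and put $W=f(L^\theta)-f(L^{\theta'})$. Then $W=0$ a.s. on $A_{N-1}$.

Lyapunov's theorem says that a finite atomless $\mathbb R^k$-valued measure has convex range. For $0\le s<N$ it provides an $\mathcal F_s$-set $E_s\subset B_s\setminus B_{s-1}$ with
$$\mathbb E[W\mathbf 1_{E_s}]=\alpha\,\mathbb E[W\mathbf 1_{B_s\setminus B_{s-1}}].$$
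Let $\theta''_t=\theta_t$ on $E_0\cup\dots\cup E_{t-1}$, and $\theta''_t=\theta'_t$ elsewhere. Then $\theta''\in\mathcal A_\eta$. On $E_s$ we have $\theta_t=\theta_t'=\eta_t$ for $t\le s$. Hence $\theta''=\theta$ on $\bigcup_sE_s$, and $\theta''=\theta'$ elsewhere. Therefore $\mathbb Ef(L^{\theta''})=\mathbb Ef(L^{\theta'})+\alpha\,\mathbb EW$, which proves the claim.

**Step 5: conclusion.** If an integrable random vector lies a.s. in a convex set $C\subset\mathbb R^k$, then its mean $b$ lies in $C$, whether or not $C$ is closed. Indeed, otherwise some non-zero linear functional is non-negative on $C-b$. The random vector then lies a.s. in a hyperplane through $b$, and induction on the dimension gives a contradiction. Applying this to (5) yields $\int f\,d\mu\in C$. ∎

We can now state the main result. To include constraints, fix $k\ge0$ and, for $1\le j\le k$, a loss function $l_j$, a piecewise concave distortion $g_j$ and a real number $\lambda_j$. Put
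$$\mathcal A'=\{\theta\in\mathcal A: J_{l_j,g_j}(L^\theta)\le\lambda_j,\ 1\le j\le k\}.$$
For $k=0$ this is $\mathcal A$.

**Theorem 2.5.** *Assume (NA) and $\mathcal A'\ne\emptyset$. Let $l$ be an unbounded loss function, $g$ a positive piecewise concave distortion, and $H$ any real random variable.*

1. *For every $\xi\in\mathbb R$, the infimum $\varphi(\xi)=\inf_{\theta\in\mathcal A'}J(L^\theta-\xi)$ is attained.*
2. *For every $\lambda\in\mathbb R$, the infimum $\xi^*=\inf_{\theta\in\mathcal A'}\rho(H-V_N^\theta)$ belongs to $(-\infty,+\infty]$ and is attained. If it is finite, it is the smallest $\xi$ with $\varphi(\xi)\le\lambda$.*

The proof is in Appendix 4.1.

*Remark 2.1.* For $g(p)=p$, part 1 also gives the conditional optimality in [9, Theorem 2.5]. Fix $t$ and $\theta_1,\dots,\theta_t$, and suppose that some continuation has a.s. finite conditional expected loss $Z$ given $\mathcal F_t$. Apply part 1 on $\{t,\dots,N\}$ to the claim $H-V_t^\theta$, under the probability with density proportional to $1/(1+Z)$. The value is finite, and conditional expectations given $\mathcal F_t$ are unchanged. The minimizer attains the essential infimum, since otherwise it could be improved on an $\mathcal F_t$-event. The feedback representation in [9] relies on dynamic programming, and we do not claim it for general $g$.

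### 2.4 Necessity of the condition on the distortion

**Theorem 2.6.** *Let $g$ be a distortion and $\lambda>0$. The following are equivalent.*

*(a) $g$ is positive and piecewise concave.*

*(b) Problem (1) has a solution for every market satisfying (NA), every claim and every unbounded loss function.*

*(c) Problem (1) has a solution for every convex piecewise linear unbounded loss function, every bounded claim, and every market satisfying (NA) with $N=2$, $d=1$, trivial $\mathcal F_0$ and bounded positive prices.*

*If $g$ is positive but not piecewise concave, the counterexample to (c) has a finite value, and $\inf_\theta J(L^\theta)$ is not attained either. If $g$ is strictly convex on some interval, one can take $l(x)=x^+$.*

The proof is in Appendix 4.2.

*Remark 2.2.* Two periods are needed when $g$ is positive and $\mathcal F_0$ is trivial. More generally, suppose that $\mathcal F_{N-1}$ is purely atomic. Then Step 1 above gives a.s. convergence of a minimizing subsequence, and Lemma 2.1 gives existence for every positive $g$.

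*Remark 2.3.* Theorem 2.6 characterizes the distortions that work for all loss functions. We do not characterize those that work for one fixed loss function.

## 3 Examples

### 3.1 Quantile mixtures and inverse S-shaped weights

For $\alpha,\beta,w\in(0,1)$, let
$$g(p)=(1-w)\min(p/\beta,1)+w\mathbf 1_{\{p>\alpha\}}.$$
Then $J(Y)$ is a mixture of the Conditional Value-at-Risk and the Value-at-Risk of $l(Y)$. This distortion is neither concave nor continuous, and Theorem 2.5 applies to it. The theorem also applies to every positive piecewise linear distortion with finitely many pieces.

A distortion of class $C^2$ on $(0,1)$ is either concave or strictly convex on some interval. The second case occurs for the weights of [19] and [14],
$$\frac{p^\gamma}{(p^\gamma+(1-p)^\gamma)^{1/\gamma}}\quad(\gamma=0.69),\qquad \exp\big(-(-\log p)^\gamma\big)\quad(0<\gamma<1),$$
because they have infinite slope at $1$. For these weights, existence fails in some market with $l(x)=x^+$, although it holds in every arbitrage-free market for each of their piecewise linear interpolants. Taking $u_+=0$, $u_-(x)=x$ and $w_-=g$ in [15], we see that Assumption 1.4 cannot be deleted from Theorem 1.6 of that paper.

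### 3.2 Entropic risk with continuous conditional laws

The markets built for Theorem 2.6 have atoms in their conditional laws. The next example shows that the continuity assumption of [9] does not restore existence. Here and in the Appendix, $(I_n)_{n\ge2}$ enumerates the dyadic subintervals of $[0,1]$.

**Proposition 3.1.** *Let $l(x)=e^x$, $\lambda>0$ and $g(p)=(1-\varepsilon)p+\varepsilon p^2$ with $0<\varepsilon<1$. There are a bounded claim and a two-period market with one asset for which (1) has no solution. The price is a bounded positive martingale, and both increments have continuous conditional laws.*

*Proof.* Since $\rho(H-V_2^\theta)=\log(J(L^\theta)/\lambda)$, it suffices to consider $J(L^\theta)$. Put $c=\log\frac{1+\varepsilon}{1-\varepsilon}$. Let $\mu$ have density $\frac{1+\varepsilon}{2\varepsilon}e^{-x}$ on $[0,c]$. Denote its mean by $m$, its variance by $\sigma^2$ and its survival function by $G$. The function $g'(G(x))e^x$ equals $1+\varepsilon$ on $[0,c]$. It is smaller for $x<0$ and larger for $x>c$.

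Let $Y$ be integrable with mean $m$ and survival function $F$. Then $F\le G$ for $x<0$ and $F\ge G$ for $x>c$. Therefore
$$J(Y)-J(\mu)=\int\big[g'(G)(F-G)+\varepsilon(F-G)^2\big]e^x\,dx\ \ge\ \varepsilon\int(F-G)^2e^x\,dx,\tag{6}$$
where we used $\int(F-G)\,dx=0$.

Choose non-zero functions $k_n\in L^2(\mu)$, $n\ge2$, with disjoint supports, bounded by $1/2$, and orthogonal to $1,x,x^2$. Put $k(u,x)=\sum_n\mathbf 1_{I_n}(u)k_n(x)$. Let $U$ be uniform on $[0,1]$. Given $U$, let $Y_0,Y_1$ be independent with $\mu$-densities $1-k(U,\cdot)$ and $1+k(U,\cdot)$. Both have conditional mean $m$, variance $\sigma^2$ and support $[0,c]$. Set
$$S_0=1+c,\qquad \Delta S_1=U-\tfrac12,\qquad\Delta S_2=Y_1-Y_0,\qquad H=-Y_0,$$
with $\mathcal F_0$ trivial, $\mathcal F_1=\sigma(U)$ and $\mathcal F_2=\sigma(U,Y_0,Y_1)$. This market has the stated properties, and
$$L^\theta=\theta_1(U-\tfrac12)+(1-\theta_2)Y_0+\theta_2Y_1 .$$
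If $J(L^\theta)<\infty$, then $(L^\theta)^+$ is integrable. The conditional mean of $L^\theta$ given $U$ is $m+\theta_1(U-\frac12)$, so $L^\theta$ is integrable with mean $m$. By (6), $J(L^\theta)\ge J(\mu)$, and equality requires $L^\theta$ to have law $\mu$.

Suppose that it has this law. Its conditional support is an interval of length $c(|1-\theta_2|+|\theta_2|)$ contained in $[0,c]$. This forces $\theta_2\in[0,1]$, and then $\theta_1=0$. Its variance is now $\sigma^2\,\mathbb E[(1-\theta_2)^2+\theta_2^2]$, which forces $\theta_2\in\{0,1\}$. Its $\mu$-density is then
$$1+\sum_n\mathbb E[(2\theta_2-1)\mathbf 1_{I_n}(U)]\,k_n .\tag{7}$$
All the coefficients must vanish. Since $\theta_2$ is a function of $U$, this gives $\theta_2=1/2$ a.s., a contradiction.

Finally, take $\theta_1=0$ and let $\theta_2$ be the $j$-th binary digit of $U$. As $j\to\infty$, the density (7) tends boundedly to $1$, so $J(L^\theta)\to J(\mu)$. Thus the infimum is $J(\mu)$, and it is not attained. ∎

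## References

[1] Z. Artstein. A note on Fatou's lemma in several dimensions. *J. Math. Econom.*, 6:277–282, 1979.

[2] R. J. Aumann. Mixed and behavior strategies in infinite extensive games. In *Advances in Game Theory*. Princeton University Press, 1964.

[3] L. Carassus and M. Rásonyi. On optimal investment for a behavioral investor in multiperiod incomplete market models. *Math. Finance*, 25:115–153, 2015.

[4] F. Dufour and T. Prieto-Rumeau. On the Feinberg–Piunovskiy theorem and its extension to chattering policies. arXiv:2510.04808, 2025.

[5] A. Dvoretzky, A. Wald and J. Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.*, 22:1–21, 1951.

[6] E. A. Feinberg and A. B. Piunovskiy. Sufficiency of deterministic policies for atomless discounted and uniformly absorbing MDPs with multiple criteria. arXiv:1806.06170, 2018.

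[7] H. Föllmer and P. Leukert. Efficient hedging: cost versus shortfall risk. *Finance Stoch.*, 4:117–146, 2000.

[8] H. Föllmer and A. Schied. Convex measures of risk and trading constraints. *Finance Stoch.*, 6:429–447, 2002.

[9] N. Frikha. Shortfall risk minimization in discrete time financial market models. *SIAM J. Financial Math.*, 5:384–414, 2014. Numbering as in hal-00664896.

[10] E. Häusler and H. Luschgy. *Stable Convergence and Stable Limit Theorems*. Springer, 2015.

[11] O. Kallenberg. *Foundations of Modern Probability*. Second edition, Springer, 2002.

[12] T. Mao and J. Cai. Risk measures based on behavioural economics theory. *Finance Stoch.*, 22:367–393, 2018.

[13] T. Pennanen, A.-P. Perkkiö and M. Rásonyi. Non-convex dynamic programming and optimal investment. arXiv:1504.01903, 2015.

[14] D. Prelec. The probability weighting function. *Econometrica*, 66:497–527, 1998.

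[15] M. Rásonyi. Optimal investment with bounded above utilities in discrete time markets. arXiv:1409.2023, 2014.

[16] M. Rásonyi and J. G. Rodríguez-Villarreal. Optimal investment under behavioural criteria – a dual approach. arXiv:1405.3812, 2014.

[17] M. Rásonyi and L. Stettner. On utility maximization in discrete-time financial market models. *Ann. Appl. Probab.*, 15:1367–1395, 2005.

[18] M. Šmíd. When expectation is not enough: solution of sequential decision problems with general decision criteria. arXiv:2612.20137, 2026.

[19] A. Tversky and D. Kahneman. Advances in prospect theory: cumulative representation of uncertainty. *J. Risk Uncertainty*, 5:297–323, 1992.

## 4 Appendix

### 4.1 Proof of Theorem 2.5

**Step 1: a closedness property.** Let $\theta^n\in\mathcal A'$, and let $\xi_n$ be real numbers converging to $\xi\in[-\infty,\infty)$. Suppose that
$$\limsup_nJ(L^{\theta^n}-\xi_n)\le c<\infty .$$
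We show that $\xi$ is finite and that some $\theta\in\mathcal A'$ satisfies $J(L^\theta-\xi)\le c$.

We may assume that $\theta_t^n\in D_t$ and that all the values $J(L^{\theta^n}-\xi_n)$ are finite. By Lemma 2.1, the sequence $(L^{\theta^n}-\xi_n)^+$ is bounded in probability. Since $(\xi_n)$ is bounded above, so is $(V_N^{\theta^n})^+$. Lemma 2.3 then shows that $(\theta^n)$ and $(L^{\theta^n})$ are bounded in probability. The inequality $-\xi_n\le(L^{\theta^n}-\xi_n)^++|L^{\theta^n}|$ now gives $\xi>-\infty$.

Let $\mu$ be the law given by Proposition 2.4, and put $l_0=l(\cdot-\xi)$, $g_0=g$ and $\lambda_0=c$. Lemma 2.1 gives $J_{l_j,g_j}(\mu)\le\lambda_j$ for $0\le j\le k$. Apply Proposition 2.2 to each pair $(l_j,g_j)$, and collect the resulting functions in one vector $f$. Proposition 2.4 provides $\theta\in\mathcal A$ with $\mathbb Ef(L^\theta)=\int f\,d\mu$. Hence $J_{l_j,g_j}(L^\theta)\le\lambda_j$ for $0\le j\le k$, as required.

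**Step 2: conclusion.** An infimum equal to $+\infty$ is attained by every strategy in $\mathcal A'$, so we exclude this case. For part 1, apply Step 1 to a minimizing sequence, with $\xi_n=\xi$ and $c=\varphi(\xi)$.

For part 2, choose $\theta^n\in\mathcal A'$ and $\xi_n\to\xi^*$ with $J(L^{\theta^n}-\xi_n)\le\lambda$. Step 1 shows that $\xi^*$ is finite, and gives $\theta^*\in\mathcal A'$ with $J(L^{\theta^*}-\xi^*)\le\lambda$. Thus $\theta^*$ is optimal and $\varphi(\xi^*)\le\lambda$. Conversely, if $\varphi(\xi)\le\lambda$, part 1 gives a strategy with risk at most $\xi$, so $\xi^*\le\xi$. ∎

### 4.2 Proof of Theorem 2.6

Theorem 2.5 gives (a) ⇒ (b), and (b) ⇒ (c) is immediate.

Suppose first that $g(\alpha)=0$ for some $\alpha\in(0,1)$. Take $l(x)=x^+$, $H=0$, trivial $\mathcal F_1$ and $S_0=S_1=2$. Let $\Delta S_2=1$ with probability $\alpha$, and $\Delta S_2=-1$ otherwise. Every strategy has finite risk. For $\theta_2>0$ we have $J(L^\theta+\theta_2)=2\theta_2\,g(\alpha)=0$, so the risk is at most $-\theta_2$. The infimum is therefore $-\infty$ and is not attained.

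From now on, $g$ is positive and not piecewise concave. It suffices to build a counterexample for one value of $\lambda>0$. Indeed, multiplying $S$ and $H$ by $c>0$ and replacing $l$ by $c\,l(\cdot/c)$ multiplies $J$ by $c$, and this operation leaves $l(x)=x^+$ unchanged.

**Step 1: infinitely many exposed points.** Call $p\in(0,1)$ *exposed* if there are $s>0$ and $0<r\le\min(p,1-p)$ such that
$$g(p+y)>g(p)+sy\qquad\text{for }0<|y|\le r.\tag{8}$$
We claim that every closed interval on which $g$ is not concave has an exposed point in its interior.

Choose $\alpha<\beta<\gamma$ in the interval such that $g(\beta)$ lies strictly below the chord from $\alpha$ to $\gamma$. The chord has slope $\sigma\ge0$. The function $p\mapsto g(p)-sp$ is lower semicontinuous. For all $s$ slightly larger than $\sigma$, it attains its minimum over $[\alpha,\gamma]$ at interior points only. If $p$ and $p'$ are minimizers for $s<s'$, adding the two optimality inequalities gives $p\le p'$. Hence the minimizer is unique for all but countably many $s$. A unique minimizer is exposed, which proves the claim.

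If there were only finitely many exposed points, $g$ would thus be piecewise concave. So there is a strictly monotone sequence of them. We label it so that one of the following holds:
$$\text{(D)}\quad p_1>p_0>p_2>p_3>\cdots,\qquad\qquad\text{(I)}\quad p_0<p_1<p_2<p_3<\cdots.$$
If $g$ is strictly convex on an interval, all interior points of that interval are exposed, and we can arrange (D). Let $s_n,r_n$ be constants for which (8) holds at $p_n$, and put $C_n=2(1+s_n)/r_n$.

**Step 2: the loss function and a target law.** Let $R_1=(-1,0)$ and $R_0=(0,1)$. For $n\ge2$ choose lengths $h_n\in(0,1]$ with
$$\sum_{n\ge2}C_nh_n\le s_0/2 .$$
Lay open intervals $R_2,R_3,\dots$ of these lengths end to end, going right from $1$ in case (D) and left from $-1$ in case (I). Write $R_n=(x_n,x_n+h_n)$ for all $n\ge0$. Up to a countable set, these intervals fill a bounded interval $[\underline x,\overline x]$. The levels $p_n$ decrease from left to right.

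Let $\mu$ be the law on $[\underline x,\overline x]$ with $\mu((x,\infty))=p_n$ for $x\in R_n$. Both endpoints of $R_n$ are atoms of $\mu$. Let $\alpha_n>0$ be the smaller of their masses.

Define
$$l(x)=a(x-\underline x)^++(1-a)x^+ ,$$
where $a=0$ in case (D), and $a\in(0,1)$ is chosen below in case (I). Let $b_n$ be the slope of $l$ on $R_n$. Then $b_0=1$, and $b_n>0$ for $n\ge2$. A change of variables gives $J(Y)=\int g(\mathbb P(Y>x))\,l'(x)\,dx$. Put
$$\lambda=J(\mu)=\sum_{n\ge0}b_nh_n\,g(p_n)>0 .$$

We use two auxiliary functions,
$$T(x)=\min(x^+,1),\qquad\Gamma(x)=\int_{-\infty}^x\sum_{n\ge1}b_nC_n\mathbf 1_{R_n}(y)\,dy .$$
Both are bounded, and Lipschitz in a neighborhood of the closure of each $R_n$. We can ensure that
$$\Gamma(e)-\Gamma(0)+\Gamma(-1)-\Gamma(-1-e)\le\tfrac12s_0\,(e\wedge1)\qquad\text{for all }e\ge0.\tag{9}$$
In case (D) this holds because $\Gamma$ vanishes on $(-\infty,1]$ and is at most $s_0/2$. In case (I), $\Gamma$ is constant on $[0,\infty)$, and it equals $a$ times a fixed bounded function that is Lipschitz near $-1$. So (9) holds for small $a$, which we now fix.

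There are also finite constants $M_n$ such that, whenever $y$ is an endpoint of $R_n$ and $|y'-y|\le e$,
$$s_0|T(y')-T(y)|+|\Gamma(y')-\Gamma(y)|\le M_n(e\wedge1).\tag{10}$$

**Step 3: the market.** Let $U$ be uniform on $[0,1]$. Take $\mathcal F_0$ trivial, $\mathcal F_1=\sigma(U)$ and $S_0=S_1=2$. A strategy then amounts to one function of $U$, namely $\theta_2$, which we write as $\theta$. Define the weights
$$w_1=\eta,\qquad w_n=\varepsilon_n\mathbf 1_{I_n}(U)\quad(n\ge2),\qquad w_0=\frac1{s_0}\sum_{n\ge2}s_nb_nh_nw_n .$$
Choose first $\eta>0$ and then the $\varepsilon_n>0$ so small that
$$\|w_n\|_\infty\le\min(\alpha_n,r_n/2)\ \ (n\ge0),\qquad\sum_{n\ge0}\|w_n\|_\infty\le r_0,\qquad\sum_{n\ne1}M_n\|w_n\|_\infty\le\frac{\eta s_0}8 .\tag{11}$$
Let $\tau$ be the measure which, for each $n$, puts mass $\frac12\mathbb Ew_n$ on each endpoint of $R_n$. A point is an endpoint of at most two intervals, so $\tau\le\mu$. Also $\tau(\mathbb R)\le r_0<1$. Let $Y$ have law $(\mu-\tau)/(1-\tau(\mathbb R))$.

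At time $2$, one of the following scenarios is drawn, with $Y$ independent of both $U$ and the scenario. The $\sigma$-field $\mathcal F_2$ reveals everything.

| Scenario | Probability given $U$ | $L^\theta=\theta\,\Delta S_2-H$ |
|---|---|---|
| $0$ | $w_0$ | $1-\theta$ |
| $1'$ | $\eta/2$ | $-\theta$ |
| $1''$ | $\eta/2$ | $\theta-1$ |
| $n\ge2$ | $w_n$ | $x_n+h_n\theta$ |
| idle | $1-\sum_nw_n$ | $Y$ |

The last column defines $\Delta S_2$ and $H$. The claim is bounded and $1\le S_2\le3$. Scenarios $1'$ and $1''$ ensure (NA). We refer to them together as scenario $1$. The idle scenario contributes the measure $\mu-\tau$ to the law of $L^\theta$, whatever the strategy.

**Step 4: strategies with values in $[0,1]$.** For such a strategy, $L^\theta$ lies in the closure of $R_n$ in scenario $n$. Hence, for $x\in R_n$,
$$A(x):=\mathbb P(L^\theta>x)-p_n=\mathbb P(\text{scenario }n,\ L^\theta>x)-\tfrac12\mathbb Ew_n .\tag{12}$$
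In particular $|A(x)|\le r_n/2$. The integral of $A$ over $R_n$ equals

- $\mathbb E[w_0(\frac12-\theta)]$ for $n=0$;
- $0$ for $n=1$;
- $h_n\mathbb E[w_n(\theta-\frac12)]$ for $n\ge2$.

By the definition of $w_0$,
$$\sum_{n\ge0}s_nb_n\int_{R_n}A(x)\,dx=0 .\tag{13}$$
Consequently,
$$J(L^\theta)-\lambda=\sum_{n\ge0}b_n\int_{R_n}\big[g(p_n+A(x))-g(p_n)-s_nA(x)\big]dx .$$
By (8), each integrand is non-negative and vanishes only where $A=0$.

Suppose that $J(L^\theta)\le\lambda$. Then $A=0$ a.e. on every $R_n$ with $n\ge2$. By (12), there is a single $v\in(0,1)$ such that
$$\mathbb E\big[\mathbf 1_{I_n}(U)\big(\mathbf 1_{\{\theta>v\}}-\tfrac12\big)\big]=0\qquad\text{for all }n\ge2 .$$
The variable $\mathbf 1_{\{\theta>v\}}-\frac12$ is a function of $U$, so it vanishes a.s. This is impossible. Hence $J(L^\theta)>\lambda$.

**Step 5: arbitrary strategies.** Let $\hat\theta=T(\theta)$ and $e=|\theta-\hat\theta|$. Let $A$ be the function (12) for $\hat\theta$, and put
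$$B(x)=\mathbb P(L^\theta>x)-\mathbb P(L^{\hat\theta}>x).$$
On $R_0$, the sum $A+B$ is a difference of two numbers in $[0,\tau(\mathbb R)]$. So $|A+B|\le r_0$, and
$$g(p_0+A+B)\ge g(p_0)+s_0A+s_0B .$$
On $R_n$ with $n\ge1$ we have
$$g(p_n+A+B)\ge g(p_n)+s_nA-C_n|B| .$$
Indeed, this follows from (8) when $|B|\le r_n/2$, and otherwise the right side is negative.

Multiply these inequalities by $b_n$, integrate and sum. Using (13) and then Fubini's theorem,
$$\begin{aligned}J(L^\theta)-\lambda&\ge s_0\int_0^1B\,dx-\sum_{n\ge1}b_nC_n\int_{R_n}|B|\,dx\\&\ge\mathbb E\Big[s_0\big(T(L^\theta)-T(L^{\hat\theta})\big)-\big|\Gamma(L^\theta)-\Gamma(L^{\hat\theta})\big|\Big].\end{aligned}$$

Condition on $U$ and suppose that $e>0$. When $\hat\theta$ is replaced by $\theta$, the loss moves from $0$ to $e$ in one of the scenarios $1',1''$, and from $-1$ to $-1-e$ in the other. By (9), these two scenarios contribute at least $\frac14\eta s_0(e\wedge1)$.

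In scenario $n\ne1$, the loss moves by at most $e$ from an endpoint of $R_n$. By (10) and (11), these scenarios together contribute at least $-\frac18\eta s_0(e\wedge1)$. The idle scenario contributes nothing. Therefore
$$J(L^\theta)\ge\lambda+\tfrac18\eta s_0\,\mathbb E[e\wedge1].$$
Together with Step 4, this proves that $J(L^\theta)>\lambda$ for every strategy.

**Step 6: the infima.** Fix $k\ge2$. Lyapunov's theorem gives a $\{0,1\}$-valued function $\theta^k$ of $U$ such that $\mathbb E[w_n\theta^k]=\frac12\mathbb Ew_n$ for $0\le n\le k$. By (12), $A$ vanishes on $R_0,\dots,R_k$ for this strategy. Hence
$$J(L^{\theta^k})\le\lambda+\sum_{n>k}h_n .$$
So $\inf_\theta J(L^\theta)=\lambda$, and this infimum is not attained.

Let $0<\xi<1$. The slope $l'$ is non-decreasing, and $l'(x)-l'(x-\xi)\ge1-a$ for $x\in(0,\xi)$. Therefore
$$J(L^{\theta^k}-\xi)=\int g\big(\mathbb P(L^{\theta^k}>x)\big)\,l'(x-\xi)\,dx\le J(L^{\theta^k})-(1-a)\,\xi\,g(p_0).$$
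The right side is at most $\lambda$ for large $k$. Thus the value of (1) is at most $0$.

On the other hand, for any $\theta$, left-continuity of $g$ and monotone convergence give $J(L^\theta-\xi)\uparrow J(L^\theta)>\lambda$ as $\xi\downarrow0$. Hence $\rho(H-V_2^\theta)>0$. The value of (1) is therefore $0$, and no strategy attains it. So (c) fails. In case (D) the loss function is $l(x)=x^+$, which proves the last assertion of the theorem. ∎
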